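\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\ord}{ord}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}

\title{\bf A Converse Fundamental Lemma and a Memory Law\\
for Analytic Single-Input Systems Near an Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the fundamental lemma of Willems et al., the trajectories of a controllable linear system are obtained by passing one persistently exciting record through finite impulse response filters. For flat systems, the same is true with nonlinear filters. We prove a converse for analytic discrete-time single-input systems near an equilibrium with controllable linearization. If such a system is not flat, then every analytic, time-invariant, finite-memory filter that fixes the equilibrium and maps trajectories to trajectories returns either zero or a time shift of one record, up to at most one reflection. We then determine the cost of an approximate representation. For every non-flat system in this class, $\Theta(\log\log(1/\delta))$ additional samples are necessary and sufficient to correct a fixed combination of two or more time shifts up to a residual $\delta$, at a fixed small amplitude and among filters with a uniformly bounded complex extension. For generic second-order systems, the best order of accuracy of a smooth filter with $E$ additional samples is exactly the Fibonacci number $F_{E+3}$.
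\end{abstract}

\section{Introduction}
Direct data-driven control replaces a model by a rule that turns recorded trajectories into new ones. For controllable linear time-invariant systems, such a rule is given by the \emph{fundamental lemma} \cite{Willems}: every linear combination of time shifts of a record is a trajectory, and all trajectories of a given length arise in this way if the input is persistently exciting. This result underlies data-based simulation \cite{Markovsky}, feedback design \cite{Persis} and predictive control \cite{Coulson}.

Nonlinear versions are available for Hammerstein and Wiener systems \cite{Berberich}, Volterra systems \cite{Escobedo}, bilinear systems \cite{Yuan}, systems with a Koopman linear embedding \cite{Shang}, and systems in reproducing kernel Hilbert spaces \cite{Hou}. In general, these representations are implicit: only those coefficient vectors that satisfy additional consistency equations describe trajectories. Explicit parameterizations over a fixed horizon are studied in \cite{Bayer}. A special place is taken by flat systems, which were treated by Alsalti et al.\ \cite{Alsalti21,Alsalti23}. Their flat output is unconstrained, so \emph{every} combination of its time shifts determines a trajectory, by one formula that is valid at all times. However, flatness is a restrictive property, and it is usually lost under sampling \cite{Arapostathis}. This raises the question of whether a better choice of nonlinear formula would remove the need for it.

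We answer this question for analytic single-input systems near an equilibrium with controllable linearization. In Section III, we show that analytic time-invariant filters with finite memory that fix the equilibrium and preserve trajectories obey a dichotomy. For a flat system, they generate all trajectories of a given length from one record. For any other system, they generate only zero, the recorded segments, and possibly their reflections. In Section IV, we show that all of these systems nevertheless have an approximate representation whose error decays doubly exponentially in the memory. We also prove that, without flatness, uniformly bounded holomorphic filters cannot improve on this type of decay. Section V contains examples.

Several ingredients are classical. Nonlinear superposition rules for differential equations go back to Lie and Scheffers \cite{Lie}. Lemma~\ref{lem:reduce} is the usual reduction step of discrete-time feedback linearization \cite{Grizzle,Jakubczyk}. Differentiating with respect to the outermost variable of a parameterization is an idea of Hilbert \cite{Hilbert}, which is used for flat systems in \cite{Rouchon,Kolar}. Here, we apply it at both ends of a filter and make it quantitative. Symmetries are excluded by comparing lowest-order terms, as in \cite{Chern}, and the Fibonacci rate of our construction has the same origin as that of the secant method.

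\section{Preliminaries}
For a sequence $z$, we write $z_{[i,j]}$ for the stacked samples $z_i,\dots,z_j$, and $z_k^i$ for the $i$-th component of $z_k$. The supremum $\|z\|$ of the moduli of all components is called the amplitude. The shift is $(\sigma z)_k=z_{k+1}$, and it acts on functions of sequences by $\sigma\psi=\psi\circ\sigma$. For $x\in\R^n$, we set $x'=(x^1,\dots,x^{n-1})$. The Fibonacci numbers are $F_1=F_2=1$ and $F_{s+2}=F_{s+1}+F_s$. The Hankel matrix of $\{z_k\}_{k=0}^{N-1}$ is
\[
H_L(z)=\begin{bmatrix}z_{[0,L-1]}&z_{[1,L]}&\dots&z_{[N-L,N-1]}\end{bmatrix}.
\]

\begin{definition}
A finite sequence $z$ is persistently exciting (PE) of order $L$ if $H_L(z)$ has full row rank.
\end{definition}

\begin{theorem}[\cite{Willems}]\label{thm:willems}
Let $\{u_k,x_k\}_{k=0}^{N-1}$ be recorded from a controllable linear system of order $n$, with $u$ PE of order $L+n$. Then the input-state trajectories of length $L$ are exactly the pairs $(H_L(u)\alpha,H_L(x)\alpha)$ with $\alpha\in\R^{N-L+1}$.
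\end{theorem}

Read row by row, this representation is the filter $\bar x_k=\sum_l\alpha_lx_{k+l}$. We look for its analogue for the system
\begin{equation}\label{sys}
x_{k+1}=f(x_k,u_k),\qquad x_k\in\R^n,\quad u_k\in\R,\quad n\ge2.
\end{equation}
\emph{Throughout, $f$ is analytic, $f(0,0)=0$, the linearization at the origin is controllable, and all considerations are local around the origin.}

We bring the linearization to controller form by a linear change of state, and take the last component of $f$ as the new input. This feedback does not change the set of state trajectories, and it gives
\begin{equation}\label{nf}
x'_{k+1}=g(x_k,u_k),\qquad x^n_{k+1}=u_k,\qquad g(x,u)=(x^2,\dots,x^n)+O(|(x,u)|^2).
\end{equation}
A \emph{trajectory} is a sequence $\{x_k\}_{k\in\mathbb Z}$ of small amplitude with $\cR(x)=0$, where
\[
\cR(z)_k=z'_{k+1}-g(z_k,z^n_{k+1}).
\]
A finite segment of a trajectory is called a \emph{window} or, if it serves as data, a \emph{record}. Working with states is no restriction. The input is determined by two consecutive states and, for an analytic output with observable linearization, the state is an analytic function of $n$ consecutive inputs and outputs.

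The system is \emph{flat} if there is a local analytic diffeomorphism $T$ with $T(0)=0$ such that, along trajectories, $T(x_k)=y_{[k,k+n-1]}$ for a scalar sequence $y$, the flat output. This is static feedback linearizability, which is the form in which flatness is used in \cite{Alsalti21}. For one input, the two notions agree \cite[Theorem~1]{Diwold}.

\begin{definition}\label{def:filter}
A \emph{filter} on $[k_1,k_2]$ is a smooth $\R^n$-valued function $S$ with $S(0)=0$, defined on a connected open neighborhood of zero in the manifold of windows $x_{[k_1,k_2]}$. Its output is $\bar x_k=S(x_{[k+k_1,k+k_2]})$. A filter of several records is defined in the same way on a product of such manifolds. The \emph{residual} of $S$ is
\[
\rho=\sigma S'-g(S,U),\qquad U:=\sigma S^n.
\]
The filter is \emph{exact} if $\rho$ vanishes near zero, i.e., if small trajectories are mapped to trajectories.
\end{definition}

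A filter may depend on the system and on the data in any way. No algebraic rule, such as linearity or symmetry, is imposed on it.

\section{Exact Data-Based Representations}
This section determines the exact analytic filters of a non-flat system. Section III.A introduces an obstruction to flatness and shows how it couples the two ends of a filter. Section III.B contains the converse of the fundamental lemma.

\subsection{An Obstruction to Flatness}
The trajectories of the linearization of \eqref{nf} are the sequences $(\Lambda y)_k=y_{[k,k+n-1]}$, with $y$ arbitrary. For $l\in\mathbb Z$ and $u_k=x^n_{k+1}$, let
\[
\chi_l(x)=(\dots,x^1_{l-2},x^1_{l-1},\;x_l^1,\dots,x_l^n,\;u_l,u_{l+1},\dots),
\]
indexed so that $\chi_l\Lambda$ is the identity. The derivative of $\cR$ at zero links the $n$ entries $x_k^i$ with a common value of $k+i$ by $n-1$ differences, and $\chi_0$ selects exactly one of these entries. Hence $(\cR,\chi_0)$ has a boundedly invertible derivative at zero in $\ell^\infty$. By the inverse function theorem, $\chi_0$ is an analytic chart for the real or complex trajectories of small amplitude. By shifting, so is every $\chi_l$, on a neighborhood independent of $l$ on which
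\begin{equation}\label{chart}
\|\chi_l(x)\|\le\|x\|\le2\|\chi_l(x)\|.
\end{equation}
In particular, every small finite solution of \eqref{nf} extends to a trajectory of at most twice its amplitude.

Passing from $\chi_l$ to $\chi_{l+1}$ only replaces $(x_l,u_l)$ by $(x_l^1,x_{l+1})$, which is a local diffeomorphism. Therefore, the coordinate vector fields
\[
D_j^+=\partial/\partial u_j\ \text{ in }\chi_l\ (l\le j),\qquad
D_i^-=\partial/\partial x_i^1\ \text{ in }\chi_l\ (l>i)
\]
do not depend on $l$. The first varies the future and keeps the past fixed, and the second does the opposite. For smooth germs $\psi$ that depend on a finite window, they have the following properties.
\begin{itemize}
\item[(D1)] $D^\pm_{j+1}\sigma\psi=\sigma D_j^\pm\psi$, and $D_i^-$ commutes with $D_j^+$ if $i<j$.
\item[(D2)] For $k_1\le k_2$, the function $\psi$ depends only on $x_{[k_1,k_2]}$ if and only if $D_j^+\psi=0$ for $j\ge k_2$ and $D_i^-\psi=0$ for $i<k_1$.
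\item[(D3)] If all $D_j^+\psi$ vanish, or all $D_i^-\psi$ vanish, then $\psi$ is constant.
\end{itemize}
The first two are read off in the charts. In the situation of (D3), property (D2) shows for a suitable $k$ that $\psi$ is a function of $x_k$ alone, and also of $x_{k+n}$ alone. These $2n$ variables have independent differentials at zero, so $\psi$ is constant. If there are several records, each has its own vector fields, and those of different records commute.

We write $\ord\psi$ for the lowest degree in the Taylor series of $\psi$ at zero, and $\psi^\circ$ for the part of that degree. This leading form is a polynomial in the variables $y_k$, with one set of variables per record, and it does not depend on the chart. For vectors and matrices, the lowest degree is taken over all entries.

Let $v(x,u)$ be the unique vector with $g_xv=0$ and $v^1=1$. The obstruction to flatness is
\begin{equation}\label{c}
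c(x,u)=g_{xu}(x,u)\,v(x,u)\in\R^{n-1}.
\end{equation}

\begin{lemma}\label{lem:reduce}
If \eqref{nf} is not flat, then there is a system of the same form, with state $\tilde x=\pi(x)$ of dimension $2\le\tilde n\le n$, whose obstruction is not identically zero. The analytic map $\pi$ induces a bijection between small trajectories, and $x_k\mapsto\tilde x_{[k,k+n-\tilde n]}$ is a local diffeomorphism onto the manifold of windows.
\end{lemma}
\begin{proof}
If $c\not\equiv0$, take $\pi=\mathrm{id}$. Otherwise, $g_u$ is constant on the fibers of the submersion $(x,u)\mapsto(g(x,u),u)$, since these are tangent to $(v,0)$. Thus $g_u(x_k,u_k)=\beta(x_{k+1})$ with $\beta$ analytic and $\beta(0)=0$. Let $\tilde x=x'+O(|x|^2)$ be first integrals of the vector field $(\beta,1)$. Then $\tilde x_{k+1}$ does not depend on $u_k$. It is a function of $x_k$ with linear part $(x_k^2,\dots,x_k^n)$. Denote its last component by $\tilde u_k$. In the state coordinates $(\tilde x,\tilde u)$, the dynamics consist of a system \eqref{nf} with state $\tilde x$ and input $\tilde u$, while $\tilde u_{k+1}$ is free. In particular, $x_k$ corresponds to the window $\tilde x_{[k,k+1]}$.

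We repeat this step as long as the obstruction vanishes. If dimension one were reached, the remaining state would be a flat output.
\end{proof}

We fix such a \emph{reduced system} and denote by $\kappa<\infty$ the order of its obstruction at zero. A filter $S$ of \eqref{nf} gives the filter $\pi\circ S$ of the reduced system, which uses at most $n-2$ more samples. Its residual is a combination of the components of $\rho$, with coefficients analytic in $(S,\sigma S)$, because the equations \eqref{nf} imply those of the reduced system.

The next lemma is the basis of all our negative results. It says that if a filter depends on both a past and a future sample, then either it has a residual or it also depends on a sample further out.

\begin{lemma}\label{lem:key}
Suppose that $c\not\equiv0$, so that $\kappa=\ord c$. Let $S$ be a filter with $d=\ord S<\ord\rho$. Evaluate $v$, $c$ and the derivatives of $g$ at $(S,U)$.
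\begin{itemize}
\item[(a)] There is a polynomial $Y\neq0$ with $(S,U)^\circ=(Y,\sigma Y,\dots,\sigma^nY)$. The function $c(S,U)$ has order $d\kappa$ and leading form $c^\circ(Y,\dots,\sigma^nY)$.
\item[(b)] Let $D^+=D_{j+1}^+$ and $D^-=D_i^-$, where $i\le j$ or the two fields belong to different records. Set $a=D^-S^1$ and $b=D^+U$, and let $g_x^\sharp$ be the right inverse of $g_x$ with zero first row. Then
\begin{align}
D^+\sigma S&=b\,(g_u,1)+(e_1,0), & e_1&:=D^+\rho+g_xD^+S,\label{id1}\\
D^-S&=a\,v+e_2, & e_2&:=g_x^\sharp\,(D^-\sigma S'-g_uD^-U-D^-\rho),\label{id2}
\end{align}
and
\begin{equation}\label{id3}
abc=D^+D^-\sigma S'-g_uD^+D^-U-(g_{xu}e_2+g_{uu}D^-U)\,b-D^-e_1.
\end{equation}
\item[(c)] In the situation of (b), the orders $p_j=\ord D_j^+S$ and $q_i=\ord D_i^-S$ satisfy
\begin{equation}\label{key}
\min\{p_{j+1},\,q_{i-1},\,\ord\rho-1\}\le p_j+q_i+d\kappa+1.
\end{equation}
\end{itemize}
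\end{lemma}
\begin{proof}
(a) The terms of degree $d$ in $\rho$ vanish, and only the linear part of $g$ contributes to them. This gives the stated leading form of $(S,U)$. Choose a record that occurs in $Y$, and let $y_k$ be its last variable in $Y$. The Jacobian of $Y,\dots,\sigma^nY$ with respect to $y_k,\dots,y_{k+n}$ is triangular with nonzero diagonal. These polynomials are therefore algebraically independent, so $c^\circ(Y,\dots,\sigma^nY)\ne0$.

(b) Applying $D^+$ to $\rho$ gives \eqref{id1}. Applying $D^-$ to $\rho$ gives \eqref{id2}, since $g_xv=0$ and the first component of $D^-S-av$ is zero. For \eqref{id3}, apply $D^-$ to the first $n-1$ rows of \eqref{id1}, interchange $D^-$ and $D^+$, and insert \eqref{id2}.

(c) Let $t$ be the left-hand side. We may assume that $t>\max\{p_j,q_i\}$. By (D1), the functions $D^+S$, $D^-\sigma S$ and $D^\pm\rho$ have order at least $t$. Hence, so do $D^-U$, $e_1$ and $e_2$. Now \eqref{id1} and \eqref{id2} give $\ord b=p_j$ and $\ord a=q_i$, and \eqref{id3} gives $p_j+q_i+d\kappa\ge t-1$.
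\end{proof}

\subsection{Converse of the Fundamental Lemma for Flat Systems}
Part (a) of the following theorem restates the observation behind \cite[Proposition~1]{Alsalti21}. Part (b) is our first main result.

\begin{theorem}\label{thm:exact}
There is a neighborhood $\mathbb X$ of the origin such that the following holds for records and filter domains whose states lie in $\mathbb X$.
\begin{itemize}
\item[(a)] If \eqref{sys} is flat and the flat output of a record is PE of order $L+n-1$, then every window of length $L$ in $\mathbb X$ is the output of an exact analytic filter applied to this record.
\item[(b)] If \eqref{sys} is not flat, then there is an analytic involution $\iota$ of $\mathbb X$ fixing zero, with $\iota=\mathrm{id}$ or $D\iota(0)=-I$, such that every exact analytic filter, of any length and any number of records, is one of
\[
\bar x_k=0,\qquad \bar x_k=x_{k+l},\qquad \bar x_k=\iota(x_{k+l}).
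\]
Here, $x$ is one of the records and $l\in[k_1,k_2]$ is fixed.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $T(\mathbb X)$ be a cube around zero. For every $\alpha$, the filter
\begin{equation}\label{flatfilter}
\bar x_k=T^{-1}\Big(\sum\nolimits_l\alpha_lT(x_{k+l})\Big)
\end{equation}
is exact, and its domain is convex in the coordinates $T$. The flat output of $\bar x_{[0,L-1]}$ is $H_{L+n-1}(y)\alpha$, which can be assigned arbitrarily.

(b) By Lemma~\ref{lem:reduce}, an exact filter is determined by its reduced filter. Moreover, a trajectory-preserving involution of the reduced state acts on reduced windows, and hence on the original state. We may therefore assume that $c\not\equiv0$. By the identity theorem, it suffices to consider germs at zero. Let $S\ne0$ be exact and analytic.

\emph{Step 1: $S$ depends on a single sample.} Choose two records, possibly equal, on which $S$ depends. By (D2) and (D3), there is a largest $j$ with $D_j^+S\ne0$ for the first record, and a smallest $i$ with $D_i^-S\ne0$ for the second. If the records are different, or if $i\le j$, then \eqref{key} applies. This is impossible, because its left-hand side is infinite and its right-hand side is finite. Thus $S$ depends on one record only, and $i>j$. By (D2), $S=\phi(x_l)$ with $l=j+1\in[k_1,k_2]$, where $\phi$ maps trajectories to trajectories sample by sample.

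\emph{Step 2: transformation of the obstruction.} Let $R(x,z)=z'-g(x,z^n)$. Since $R(\phi(x),\phi(z))$ vanishes on $\{R=0\}$, there is an analytic matrix $Q$ with
\begin{equation}\label{QR}
R(\phi(x),\phi(z))=Q(x,z)R(x,z).
\end{equation}
We parameterize $\{R=0\}$ by $(x,u)=(y_0,\dots,y_n)$, where $u=z^n$. Let $\Phi$ be the self-map of this manifold induced by $\phi$. On $\{R=0\}$, differentiating \eqref{QR} with respect to $z'$ gives
\[
Q=\partial_{z'}\phi'(z)-(g_u\circ\Phi)\,\partial_{z'}\phi^n(z).
\]
At a point of this manifold, $DR$ annihilates the direction $v$ in $x$ and the direction $(g_u,1)$ in $z$. Differentiating \eqref{QR} in the first direction shows that $D\phi(x)v$ is a multiple of $v\circ\Phi$. The mixed derivative in both directions then gives
\begin{equation}\label{tensor}
a\,b\;(c\circ\Phi)=Q\,c,\qquad a=D\phi^1(x)\,v,\quad b=D\phi^n(z)\,(g_u,1).
\end{equation}

\emph{Step 3: $D\phi(0)=\pm I$.} Let $d=\ord\phi$ and apply Lemma~\ref{lem:key}(a) to the filter $\phi(x_0)$. Both $Y$ and $\sigma^{n-1}Y$ depend only on $y_0,\dots,y_{n-1}$, so $Y=\lambda y_0^d$ with $\lambda\ne0$. Consequently,
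\begin{equation}\label{lead}
a^\circ=\lambda d\,y_0^{d-1},\qquad b^\circ=\lambda d\,y_n^{d-1},\qquad
Q^\circ=\lambda d\operatorname{diag}(y_1^{d-1},\dots,y_{n-1}^{d-1}).
\end{equation}
Comparing orders in \eqref{tensor} gives $2(d-1)+d\kappa=d-1+\kappa$, i.e., $d=1$. Comparing leading forms gives $\lambda^{\kappa+1}=1$. Hence $D\phi(0)=\lambda I=\pm I$.

\emph{Step 4: $D\phi(0)=I$ implies $\phi=\mathrm{id}$.} Suppose that $\phi-\mathrm{id}$ has finite order $d\ge2$. Its leading form satisfies the linearized equations. As in Step 3, it therefore equals $\lambda(y_0^d,\dots,y_{n-1}^d)$ with $\lambda\neq0$. The expressions in \eqref{lead} are now the leading forms of $a-1$, $b-1$ and $Q-I$. Let $\gamma$ be a nonzero component of $c^\circ$, say the $i$-th one. After $c$ is subtracted from both sides of \eqref{tensor}, the terms of degree $\kappa+d-1$ give
\[
\sum_{k=0}^n y_k^d\,\frac{\partial\gamma}{\partial y_k}
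+d\,\big(y_0^{d-1}+y_n^{d-1}-y_i^{d-1}\big)\gamma=0,\qquad 1\le i\le n-1.
\]
Let $\mu$ be the degree of $\gamma$ in $y_0$. The coefficient of $y_0^{\mu+d-1}$ on the left is $\mu+d$ times the coefficient of $y_0^\mu$ in $\gamma$. It is nonzero, which is a contradiction.

Finally, if two such maps have derivative $-I$, then their composition is the identity by Step 4. Hence there is at most one, and it is an involution. We call it $\iota$, and set $\iota=\mathrm{id}$ if there is none.
\end{proof}

For a record of length $N$ from a non-flat system, exact analytic filters thus produce at most $2(N-L+1)+1$ windows of length $L$: zero, the columns of $H_L(x)$, and their reflections. Neither richer excitation nor knowledge of $f$ changes this. In particular, a single exact analytic filter that genuinely combines two columns already forces flatness.

\begin{remark}
Theorem~\ref{thm:exact} does not exclude implicit representations, such as those in \cite{Berberich,Yuan} or the basis function equation in \cite{Alsalti21}. There, $\alpha$ is subject to equations that depend on the record and whose number grows with $L$. The theorem shows that, without flatness, these equations cannot be replaced by a family of exact analytic filters.
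\end{remark}

\section{Approximate Data-Based Representations}
For a nonlinear system, a linear combination of time shifts violates the dynamics by a term that is quadratic in the amplitude. We now ask how many additional samples are needed to reduce this error. Section IV.A gives a construction, and Section IV.B gives the matching lower bounds.

\subsection{Correction of Linear Combinations}
Let $J_k(z)$ be the Jacobian of $\cR(z)_{[k,k+n-1]}$ with respect to $z_{[k+1,k+n-1]}$. This square matrix depends on $z_{[k,k+n]}$. It is invertible near $z=0$, because a linear trajectory that vanishes at times $k$ and $k+n$ also vanishes in between. For a bounded sequence $\omega$, define
\[
G_s(z)\,\omega=\begin{cases}\sum_kJ_k(z)^{-1}(\omega_k,0,\dots,0),&s\text{ even},\\[2pt]
\sum_kJ_k(z)^{-1}(0,\dots,0,\omega_{k+n-1}),&s\text{ odd},\end{cases}
\]
where the $k$-th summand is read as a sequence supported on $[k+1,k+n-1]$. Then $D\cR(z)G_s(z)=I$. Starting from $z^{(-1)}=0$ and a given $z^{(0)}$, we iterate
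\begin{equation}\label{iter}
z^{(s+1)}=z^{(s)}-G_s(z^{(s-1)})\,\cR(z^{(s)}).
\end{equation}
This is Newton's method with deadbeat corrections that alternate in direction. Taking the Jacobian from the previous iterate lets the memory grow on one side at a time.

\begin{lemma}\label{lem:iter}
There is a constant $C$ such that the following holds for all sufficiently small $\varepsilon$. If $z^{(0)}$ is real or complex, $\|z^{(0)}\|\le\varepsilon$ and $\|\cR(z^{(0)})\|\le\varepsilon^2$, then \eqref{iter} converges to a trajectory $z^{(\infty)}$, and
\[
\|z^{(s)}\|\le C\varepsilon,\qquad
\max\big\{\|\cR(z^{(s)})\|,\ \|z^{(s)}-z^{(\infty)}\|\big\}\le(C\varepsilon)^{F_{s+3}}.
\]
Moreover, $z_k^{(s)}$ is an analytic function, independent of $k$, of the samples of $z^{(0)}$ on the interval $[k-(n-1)\lceil s/2\rceil,\,k+(n-1)\lfloor s/2\rfloor]$.
\end{lemma}
\begin{proof}
On a small ball, let $\beta\ge1$ bound both $\|G_s\|$ and the Lipschitz constant of $D\cR$. Set $\Delta_s=\|z^{(s)}-z^{(s-1)}\|$. Since
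\[
\cR(z^{(s+1)})=\cR(z^{(s+1)})-\cR(z^{(s)})-D\cR(z^{(s-1)})(z^{(s+1)}-z^{(s)}),
\]
we have
\[
\|\cR(z^{(s+1)})\|\le\beta(\Delta_s+\Delta_{s+1})\Delta_{s+1},\qquad
\Delta_{s+1}\le\beta\|\cR(z^{(s)})\|.
\]
Take $C=2\beta^2$ and $C\varepsilon\le1/2$. Then $C\Delta_s\le(C\varepsilon)^{F_{s+2}}$ holds for $s=0,1$, and by induction for all $s$. Summing these bounds shows that the iterates stay in the ball for small $\varepsilon$, and the stated estimates follow.

The entry of $G_s(z)\omega$ at time zero depends on $z_{[1-n,n-1]}$. It depends on $\omega_{[1-n,-1]}$ for even $s$, and on $\omega_{[0,n-2]}$ for odd $s$. The last claim follows by induction.
\end{proof}

This yields an approximate fundamental lemma without flatness. Let $L_s=L+(n-1)(s+1)$. For $z^{(0)}=\Lambda w$, the samples $z^{(s)}_{[0,L-1]}$ are a function of $L_s$ consecutive entries of $w$. We denote this function by $\Gamma_s$.

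\begin{proposition}\label{prop:approx}
There are constants $C,\varepsilon_0>0$, independent of $L$, $s$ and the data, with the following property. Let $y=x^1$ be the first state component of a record, let $y$ be PE of order $L_s$, and let $\varepsilon\le\varepsilon_0$. Consider the conditions
\begin{equation}\label{approx}
\|H_{L_s}(y)\alpha\|\le\varepsilon,\qquad
\big\|\bar x-\Gamma_s(H_{L_s}(y)\alpha)\big\|\le(C\varepsilon)^{F_{s+3}}.
\end{equation}
For every $\alpha$ satisfying the first condition, some window $\bar x$ of length $L$ satisfies the second. Conversely, for every window $\bar x$ of length $L$ and amplitude at most $\varepsilon/4$, some $\alpha$ satisfies both.
\end{proposition}
\begin{proof}
Since $\|\cR(\Lambda w)\|=O(\|w\|^2)$, Lemma~\ref{lem:iter} applies to $z^{(0)}=\Lambda w$, with a constant multiple of $\varepsilon$. Extending $H_{L_s}(y)\alpha$ by zeros proves the first claim.

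For the converse, extend $\bar x$ to a trajectory of amplitude at most $\varepsilon/2$. The map $w\mapsto\chi_0(z^{(\infty)})-w$ is holomorphic on a ball of $\ell^\infty$, being a uniform limit of holomorphic maps, and it is $O(\|w\|^2)$. By Cauchy's estimate and the contraction principle, there is a real $w$ with $\|w\|\le\varepsilon$ and $\chi_0(z^{(\infty)})=\chi_0(\bar x)$. Thus $z^{(\infty)}=\bar x$. By persistency of excitation, the relevant $L_s$ entries of $w$ equal $H_{L_s}(y)\alpha$ for some $\alpha$.
\end{proof}

\begin{remark}
The map $\Gamma_s$ depends on $f$, as does $T$ in \eqref{flatfilter}. Suppose that, in the spirit of \cite{Alsalti21}, $f$ is a linear combination of known basis functions whose recorded values are PE of order one. Then the data determine $f$, and hence $\Gamma_s$, although this step amounts to an identification. The lower bounds below hold even if $f$ is known.
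\end{remark}

\subsection{The Memory Needed Without Flatness}
Fix $\alpha=(\alpha_0,\dots,\alpha_M)$ with $M\ge1$ and $\alpha_0\alpha_M\ne0$. An \emph{$\alpha$-filter with excess $E$} is a filter of one record on $[-E_1,M+E_2]$, where $E_1,E_2\geq0$ and $E_1+E_2=E$, such that
\[
\ord\Big(S-\sum\nolimits_{l=0}^M\alpha_lx_l\Big)\ge2.
\]
We measure its accuracy in two ways. First, let $K(E)$ be the supremum of $\ord\rho$ over all smooth $\alpha$-filters with excess $E$. Second, fix $r,\varepsilon>0$, and write $[\psi]$ for the supremum of $|\psi|$ over the real trajectories of amplitude at most $\varepsilon$. Let $\delta(E)$ be the infimum of $[\rho]$ over all $\alpha$-filters with excess $E$ that extend holomorphically, with $|S|\le1$, to the complex trajectories of amplitude less than $r$. For a flat system, \eqref{flatfilter} gives $K(0)=\infty$ and $\delta(0)=0$. Our second main result covers all other systems.

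\begin{theorem}\label{thm:memory}
Suppose that \eqref{sys} is not flat.
\begin{itemize}
\item[(a)] For all $E\ge0$,
\[
F_{\lfloor E/(n-1)\rfloor+3}\le K(E)\le(\kappa+1)F_{E+n+1}-\kappa.
\]
In particular, $K(E)=F_{E+3}$ if $n=2$ and $c(0)\ne0$.
\item[(b)] Let $r$ be sufficiently small, and let $\varepsilon$ be sufficiently small given $r$. There are constants $C_1,C_2>1$, depending on $f,\alpha,r,\varepsilon$, such that for all large $E$,
\[
\exp(-C_2^E)\le\delta(E)\le\exp(-C_1^E).
\]
Hence the least excess that achieves a residual $\delta$ is $\Theta(\log\log(1/\delta))$ as $\delta\to0$.
\end{itemize}
\end{theorem}

For part (b), we need substitutes for the rules that govern the orders of derivatives and products. Their constants must not depend on the number of samples.

\begin{lemma}\label{lem:small}
There is an absolute constant $\theta\in(0,1)$ such that, for small $\varepsilon$, the following holds. Let $\psi_1,\psi_2$ be scalar functions that are holomorphic and bounded by one on the complex trajectories of amplitude less than $50\varepsilon$. Then $|\psi_1(x)|\le[\psi_1]^\theta$ whenever $\|\chi_l(x)\|\le4\varepsilon$ for some $l$, and
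\[
[D_j^\pm\psi_1]\le[\psi_1]^\theta/\varepsilon,\qquad
([\psi_1][\psi_2])^3\le[\psi_1\psi_2]^\theta.
\]
\end{lemma}
\begin{proof}
We use the two-constants theorem \cite[Section~4.3]{Ransford}. If a holomorphic function is bounded by one on $|t|<2$ and by $\eta\le1$ on $[-0.1,0.1]$, then it is bounded by $\eta^\theta$ at $t=\mathrm i$, where $\theta$ is the harmonic measure of the segment at that point. Given $w=\chi_l(x)$ with $\|w\|\le4\varepsilon$, apply this to $\psi_1$ along the curve $t\mapsto t\operatorname{Im}w-t^2\operatorname{Re}w$ in the chart. By \eqref{chart}, the amplitude along the curve is at most $48\varepsilon$ on the disc and at most $\varepsilon$ on the segment, where the curve is real. This proves the first bound. The second follows from Cauchy's estimate.

For the third, let $w_1,w_2$ be the coordinates of two real trajectories of amplitude at most $\varepsilon$. The disc $(w_1+w_2)/2+t(w_1-w_2)$, $|t|\le1$, lies in the ball of radius $3\varepsilon$ and passes through $w_1,w_2$ at $t=\pm1/2$. The Poisson kernel at these points is at least $1/3$. Since $\log|\psi_i|$ is subharmonic and nonpositive, its mean over $|t|=1$ is at least $3\log|\psi_i(w_i)|$. Hence $|\psi_1\psi_2|\ge|\psi_1(w_1)\psi_2(w_2)|^3$ somewhere on the circle. Now apply the first bound to $\psi_1\psi_2$.
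\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
\emph{Construction.} For a trajectory $x$, the sequence $z^{(0)}=\sum_l\alpha_l\sigma^lx$ satisfies $\|z^{(0)}\|=O(\|x\|)$ and $\|\cR(z^{(0)})\|=O(\|x\|^2)$. By Lemma~\ref{lem:iter}, $S=z_0^{(s)}$ is an $\alpha$-filter with excess $(n-1)s$, and $|\rho|\le(C\|x\|)^{F_{s+3}}$. It is holomorphic and bounded by one on a complex neighborhood that does not depend on $s$. Taking $s=\lfloor E/(n-1)\rfloor$ gives the lower bound on $K(E)$ and the upper bound on $\delta(E)$.

For the opposite bounds, we pass to the reduced system. Then $c\not\equiv0$, and $S$ becomes an $\alpha$-filter with excess $\tilde E\le E+n-2$. The order of the residual does not decrease. In (b), this passage changes $r$, $\varepsilon$ and $[\rho]$ only by factors independent of $S$, since $|S|\le2\|x\|/r$ near zero by the Schwarz lemma. At the zero trajectory,
\begin{equation}\label{start}
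|D_0^-S|=|\alpha_0|,\qquad |D_{M-1}^+S|=|\alpha_M|.
\end{equation}
We start from the pair $(i,j)=(0,M-1)$. A \emph{move} replaces $j$ by $j+1$, or $i$ by $i-1$. By (D2), at most $\tilde E$ moves can be made while $D_j^+S$ and $D_i^-S$ both remain nonzero.

\emph{Upper bound on $K(E)$.} Set $\hat p_j=p_j+\kappa+1$ and $\hat q_i=q_i+\kappa+1$. Since $d=1$, inequality \eqref{key} becomes
\[
\min\{\hat p_{j+1},\ \hat q_{i-1},\ \ord\rho+\kappa\}\le\hat p_j+\hat q_i.
\]
By \eqref{start}, both $\hat p_j$ and $\hat q_i$ initially equal $\kappa+1$. As long as $\ord\rho+\kappa$ exceeds their sum, there is a move that replaces one of them by at most that sum. After $s$ moves, the smaller is at most $(\kappa+1)F_{s+1}$ and the larger is at most $(\kappa+1)F_{s+2}$. The process stops after at most $\tilde E$ moves. Therefore $\ord\rho+\kappa\le(\kappa+1)F_{\tilde E+3}$, which proves (a).

\emph{Lower bound on $\delta(E)$.} Below, $C\ge1$ and $\vartheta\in(0,1)$ denote constants that may change from line to line, but do not depend on $S,E,i,j$. By Cauchy's estimates in the charts $\chi_l$, for small $\varepsilon$ all functions in Lemma~\ref{lem:key}(b) are holomorphic and bounded by $C$ at amplitudes below $50\varepsilon$. Thus Lemma~\ref{lem:small} applies to their components after scaling. Let
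\[
\tau=\max\{[D_{j+1}^+S],\ [D_{i-1}^-S],\ [\rho]\}.
\]
Since $[\,\cdot\,]$ is shift invariant, the derivative bound and \eqref{id1}--\eqref{id3} show that $[e_1]$, $[e_2]$ and $[abc]$ are at most $C\tau^\vartheta$.

By Lemma~\ref{lem:key}(a), the leading form of $c(S,U)$ is nonzero and is the same for all $\alpha$-filters. The first bound of Lemma~\ref{lem:small} and Cauchy's estimate therefore give $[c(S,U)]\ge1/C$. Using the product bound twice, we obtain $\min\{[a],[b]\}\le C\tau^\vartheta$. Then \eqref{id1} and \eqref{id2} yield
\begin{equation}\label{keynorm}
\min\{[D_j^+S],\ [D_i^-S]\}\le C\tau^\vartheta.
\end{equation}
With these last constants, set $\mu_0=\min\{|\alpha_0|,|\alpha_M|,1/2\}$ and $\mu_{s+1}=(\mu_s/C)^{1/\vartheta}\le\mu_s$. By \eqref{start}, the left-hand side of \eqref{keynorm} is initially at least $\mu_0$. If it is at least $\mu_s$, then either $[\rho]\ge\mu_{s+1}$, or there is a move after which it is at least $\mu_{s+1}$. Hence $[\rho]\ge\mu_{\tilde E+1}$. Since $\log(1/\mu_s)$ grows at most exponentially in $s$, part (b) follows.
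\end{proof}

The limit on the order of accuracy is not confined to a single input. An analytic system with $m<n$ inputs, controllable linearization and $\operatorname{rank}f_u(0)=m$ can be written as $x_{k+1}=(g(x_k,u_k),u_k)$, with $g$ taking values in $\R^{n-m}$ and $g_u(0)=0$. Filters and residuals are defined as before, with $U$ denoting the last $m$ components of $\sigma S$.

\begin{proposition}\label{prop:multi}
For such a system, suppose that $g_{xu}(0)(v,w)\ne0$ for all nonzero $v\in\ker g_x(0)$ and $w\in\R^m$. Then $K(E)\le F_{E+3}$, and in particular no smooth $\alpha$-filter is exact. If $n\ge3m-1$, the hypothesis holds for an open and dense set of quadratic terms of $g$.
\end{proposition}
\begin{proof}
By controllability, $\ker g_x(0)$ has dimension $m$. In the coordinates on finite windows, replace $x^1$ by $m$ linear functions that are independent on this kernel. There are now $m$ fields $D_j^\pm$ for each $j$, and we define $p_j$ and $q_i$ by taking the minimum over them. Choose $D^+$ and $D^-$ so that $\ord D^+\sigma S=p_j$ and $\ord D^-S=q_i$. Let $t$ be the left-hand side of \eqref{key}, and suppose that $t>\max\{p_j,q_i\}$.

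As in Lemma~\ref{lem:key}, applying $D^+$ to $\rho$ shows that $\ord D^+U=p_j$. Applying $D^-$ shows that $(D^-S)^\circ$ takes values in $\ker g_x(0)$. Applying both shows that $g_{xu}(D^-S,D^+U)$ has order at least $t-1$. The leading forms of its two arguments are simultaneously nonzero at some real point, so by hypothesis this order equals $p_j+q_i$. Thus \eqref{key} holds with $\kappa=0$, and the count of moves applies with $\tilde E=E$.

Finally, the pairs of lines spanned by $v$ and $w$ form a compact manifold of dimension $2m-2$. Vanishing on one pair imposes $n-m$ independent linear conditions on $g_{xu}(0)$. The exceptional set is therefore closed, and it has positive codimension if $n-m>2m-2$.
\end{proof}

\section{Examples}
We give two second-order examples, with state $x=(\xi,\eta)$. The first displays the optimal corrections, and the second shows that the reflection in Theorem~\ref{thm:exact} does occur.

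\begin{example}
Consider the bilinear system
\[
\xi_{k+1}=\eta_k+\xi_ku_k,\qquad \eta_{k+1}=u_k.
\]
Here $v=(1,-u)$, $c\equiv1$ and $\kappa=0$. Steps 1--4 in the proof of Theorem~\ref{thm:exact} apply and give $\lambda=1$. Zero and the time shifts of a record are thus the only exact analytic filters, and the system is not flat.

For $\alpha=(1,1)$, write $z_k^{(0)}=x_k+x_{k+1}=(A_k,B_k)$. Its residual is $\rho_k=-\xi_k\eta_{k+2}-\xi_{k+1}\eta_{k+1}$. The next two iterates of \eqref{iter} are
\[
z_k^{(1)}=(A_k-\rho_{k-1},\,B_k),\qquad z_k^{(2)}=z_k^{(1)}+t_k\,(A_{k-1},1),\qquad
t_k=\frac{\rho_{k-1}B_{k+1}}{1+A_{k-1}B_{k+1}}.
\]
They use $x_{[k-1,k+1]}$ and $x_{[k-1,k+2]}$, and their residuals are $\rho_{k-1}B_{k+1}$ and $t_{k+1}(\rho_{k-1}-A_{k-1}t_k)$, respectively. The three residuals have orders $2$, $3$ and $5$. Further samples give the orders $8,13,21,\dots$, and by Theorem~\ref{thm:memory} no smooth $\alpha$-filter does better with the same excess.
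\end{example}

\begin{example}
For $\xi_{k+1}=\eta_k+\xi_k^2u_k$ and $\eta_{k+1}=u_k$, we have $c=2\xi$ and $\kappa=1$. The dynamics are odd, so $\iota(x)=-x$. The exact analytic filters are $\bar x_k=0$ and $\bar x_k=\pm x_{k+l}$. Without the cubic term, the system would be linear and Theorem~\ref{thm:willems} would provide all of its trajectories.
\end{example}

\section{Conclusions}
For analytic single-input systems near an equilibrium with controllable linearization, flatness is necessary and sufficient for generating all trajectories of a given length from data by exact analytic filters with finite memory that fix the equilibrium. Without flatness, such filters only reproduce the data, up to one reflection. An approximate representation exists in either case, with an error that is uniform in the horizon and doubly exponentially small in the memory. For non-flat systems, this type of decay is optimal when a linear combination of time shifts is corrected by uniformly bounded holomorphic filters. Two questions are left open: the exact growth rate of $K(E)$ for $n\ge3$, and a characterization of the multi-input systems that have an exact representation, for which Proposition~\ref{prop:multi} gives only a necessary condition.

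\end{document}
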